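# The Switching Frequency of A/B Tests in a Continuous-Time Reinforcement Learning Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

A switchback experiment compares two treatments on one system by alternating between them. Short intervals cancel time trends, but they keep the system away from the steady state of either treatment. This paper determines how short the intervals can be if the long-term effect is to be estimated at the parametric rate. We model the state as a $d$-dimensional diffusion with unknown $\alpha$-Hölder drifts and rewards, observed for time $T$ under a treatment that switches every $\Delta$ time units. We prove that root-$T$ estimation is possible if and only if $\alpha\ge d/4-1$ or $\Delta\gtrsim T^{-2/(d-2)}$. In the interior of this region, a weighted temporal difference estimator attains the efficiency bound as $\Delta\to0$. It needs no randomization and, above the critical interval, only an arbitrarily small amount of smoothness. Outside the region, every estimator loses a factor that diverges at least logarithmically. Finally, we allow an unknown smooth time trend and find the exact range of intervals for which the parametric rate survives.

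## 1 Introduction

Many A/B tests involve a single unit, such as the marketplace of one city. The usual design runs the old policy for a fixed interval, then the new policy, and repeats. The target is the difference between the long-run outcomes of the two policies. Because each policy changes the state that the other inherits, the data come from neither of the two regimes being compared.

Shi et al. (2023) showed how reinforcement learning (RL) handles this problem. They model the experiment as a Markov decision process and estimate the value functions by sieve temporal difference learning. Two observations drive their analysis. The temporal difference errors form a martingale however the treatments are assigned, so deterministic alternation is allowed. In addition, the estimator implicitly reweights the data, so its bias is a product of two approximation errors. They take the switching interval as given and leave the design of the experiment aside.

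We study how fast such an experiment can switch. In RL terms, how long must an action be held for off-policy evaluation to be possible at the parametric rate? There are three difficulties. (i) In discrete time the interval cannot be shorter than one step, so the question calls for a model whose dynamics do not depend on the design. (ii) Existing root-$T$ guarantees for continuous states assume fast rates for nuisance estimators. These rates require smoothness that grows with the dimension, and they conceal the role of the interval. (iii) A lower bound must control a mixture likelihood along one dependent trajectory, and it must separate fast from slow switching.

### 1.1 Contributions

First, we pose the problem for a controlled diffusion and show that it is governed by one number,

$$N=T\,(\Delta\vee\Delta_\alpha)^{d/2-1},\qquad \Delta_\alpha=T^{-1/(2\alpha+1)}. \tag{1}$$

The minimax mean squared error is $O(1/T)$ if and only if $N$ is bounded away from zero. The characterization includes the boundary cases and has no logarithmic slack.

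Second, we construct an estimator that is asymptotically normal and efficient when $N\to\infty$ and $\Delta\to0$. We make the reweighting in temporal difference learning explicit and repeat it during a short initial part of every interval. The bias then becomes a product of as many small factors as we wish. For comparison, the usual rates are $T^{-\alpha/(2\alpha+d)}$ for a drift and $T^{-(\alpha+1)/(2\alpha+d)}$ for an invariant density. With these rates, the product condition of doubly robust estimation requires $\alpha>d/2-1$. We need $\alpha>d/4-1$ for arbitrarily short intervals, and only $\alpha>0$ when $\Delta\gg T^{-2/(d-2)}$.

Third, we prove a lower bound of order $T^{-1}\log(1/N)$. It also holds when the treatments are assigned by fair coin flips, so known propensities do not remove the threshold.

Finally, we add an unknown $\gamma$-Hölder time trend to the outcome. For $\alpha<d/4-1$, the alternating design then admits the parametric rate exactly when $T^{-2/(d-2)}\lesssim\Delta\lesssim T^{-1/(2\gamma)}$.

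### 1.2 Related work

The choice of interval is a central question in the switchback literature. Bojinov et al. (2023) and Hu (2026) assume a finite carryover horizon. Hu and Wager (2022) assume geometric mixing, use intervals longer than the mixing time, and discard a burn-in period after each switch. These methods do not need an observed state. Wen et al. (2025) compare switching frequencies in discrete-time Markov decision processes. Glynn et al. (2020), Li et al. (2023) and Wu et al. (2026) optimize the treatment allocation in discrete time. To our knowledge, the shortest interval compatible with root-$T$ estimation under nonparametric continuous-state dynamics was not known.

In off-policy evaluation, Kallus and Uehara (2022) and Liao et al. (2022) obtain efficiency under product-rate conditions. The sieve conditions of Shi et al. (2023), which build on the idempotence argument of Newey et al. (1998), hold for Hölder exponents above $d/2$. The closest precursor of our estimator is the deeply debiased method of Shi et al. (2021), presented for discrete states, which iterates a correction based on a conditional density ratio. Our iteration also owes much to higher-order influence functions (Robins et al., 2008) and to two-grid methods for integral equations (Atkinson, 1973). The lower bound combines the second moment method (Ingster and Suslina, 2003) with random-sign priors of the kind used by Robins et al. (2009).

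In continuous-time RL, Jia and Zhou (2022) develop the martingale view of temporal differences, and Mou (2025) gives rates for on-policy value function estimation. Tallec et al. (2019) and Metelli et al. (2020) study how the control frequency affects particular algorithms, whereas our threshold applies to all estimators. Dalalyan and Reiß (2007) and Nickl and Ray (2020) study inference for a single uncontrolled diffusion. Our Lemma 4 adapts a variance bound of the type used by the former.

### 1.3 Organization of the paper

Section 2 introduces the model. Section 3 gives the estimator and the main results. Section 4 discusses what remains open. All proofs are in the appendices.

## 2 Problem formulation

### 2.1 A continuous-time framework

The state $S_t$ lives on the torus $\mathbb S=\mathbb R^d/\mathbb Z^d$, with $d\ge3$ and $S_0$ uniform. The state and the cumulative outcome $Y_t$ satisfy

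$$dS_t=b_{A_t}(S_t)\,dt+dW_t,\qquad dY_t=r_{A_t}(S_t)\,dt+dZ_t,$$

where $W$ and $Z$ are independent standard Brownian motions. The class $\mathcal P=\mathcal P(\alpha,M)$ consists of all models in which $b_0,b_1,r_0,r_1$ have $C^\alpha$ Hölder norm at most $M$. The constants $\alpha>0$ and $M>0$ are known.

The treatment alternates deterministically: $A_t=\lfloor t/\Delta\rfloor \bmod 2$. The mixing time is of order one, and we consider $0<\Delta\le1$. A *cycle* is a period $[2i\Delta,2(i+1)\Delta)$. We observe $(S_t,Y_t)_{0\le t\le T}$, where $T\ge2$ is a whole number of cycles and $\Delta$ may depend on $T$.

Let $\mathcal L_a=\frac12\nabla^2+b_a\cdot\nabla$, where $\nabla^2$ is the Laplacian, and let $\mu_a$ be its invariant density. For a density $\nu$ we write $\nu(f)=\int f\nu$.

**Definition 1.** The value of treatment $a$ is $\theta_a=\mu_a(r_a)$. The average treatment effect (ATE) is $\tau=\theta_1-\theta_0$.

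**Definition 2.** The minimax risk is $\mathcal R(T,\Delta)=\inf_{\widehat\tau}\sup_{\mathcal P}\mathbb E(\widehat\tau-\tau)^2$.

### 2.2 Identifiability of ATE

Put $L_af=-\mathcal L_af+\int f$. This operator is invertible (Appendix A), and $\mu_a(L_af)=\int f$. The relative value function $V_a=L_a^{-1}r_a$ solves the Bellman equation $r_a-\theta_a+\mathcal L_aV_a=0$. Itô's formula and the invariance of $\mu_a$ give the following lemma.

**Lemma 1.** *Let $v\in C^2$, $\vartheta\in\mathbb R$ and $g=r_a-\vartheta+\mathcal L_av$. Then $\mu_a(g)=\theta_a-\vartheta$, and while $A_t=a$,*

$$dY_t-\vartheta\,dt+dv(S_t)=g(S_t)\,dt+dZ_t+\nabla v(S_t)\cdot dW_t .$$

The left side is the temporal difference error. It has no drift when $(v,\vartheta)=(V_a,\theta_a)$, and the absence of drift forces $\vartheta=\theta_a$. Thus $\tau$ is identified without a positivity assumption.

Under the design, the state has a unique $2\Delta$-periodic steady state. We write $p_t$ for its density at time $t$ and $\mathbb E_*$ for expectation under it. The occupancy density of treatment $a$ is

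$$\kappa_a=\frac1{2\Delta}\int_0^{2\Delta}\mathbb I(A_t=a)\,p_t\,dt.$$

Let $\bar\mu$ be the invariant density for the drift $(b_0+b_1)/2$. As $\Delta\to0$, we have $p_t\to\bar\mu$, and the efficiency bound will be

$$\sigma^2=2\sum_{a=0}^1\int\frac{\mu_a^2\,(1+|\nabla V_a|^2)}{\bar\mu}.$$

## 3 Estimation procedure

We first give two informal examples. We then describe the estimator and state the results.

### 3.1 Toy examples

**Example 1.** Let $b_1=-b_0=\nabla\Phi$ and $r_0=r_1=g$, where $\Phi$ and $g$ are small and have mean zero. Then $\mu_1\propto e^{2\Phi}$, $\mu_0\propto e^{-2\Phi}$ and $\tau\approx4\int g\Phi$. The effect is pure carryover. Under fast switching both treatments see a nearly uniform state, so the difference in means misses it.

**Example 2.** Suppose further that $\Phi$ and $g$ oscillate at a spatial scale $h$. If $h\ll\sqrt\Delta$, the state adjusts to $\Phi$ within each interval, and the effect shows in the outcomes. If $h\gg T^{-1/(d-2)}$, the path returns many times to each ball of radius $h$, and reweighting can recover the effect. Between these two scales neither mechanism operates. Theorem 3 shows that each dyadic scale in between costs a variance of order at least $1/T$, provided the Hölder constraint allows an effect of size $T^{-1/2}$ at that scale.

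### 3.2 An overview of the proposal

Fix a treatment $a$ and drop it from the notation.

**Pilot.** Let $c_0=(\alpha\wedge1)/(9d)$ and $\varepsilon=T^{-c_0/(d+1)}$. From the first $T^{3/4}$ time units we compute a model in $\mathcal P$ with uniform error at most $T^{-c_0}$ (Lemma 3). We write $\widehat b,\widehat r,\widehat L,\widehat V,\widehat\mu,\widehat p_t,\widehat\kappa,\widehat\sigma$ for the quantities of that model, and $\widetilde\theta=\widehat\mu(\widehat r)$.

**Tuning.** Fix an even integer $k\ge4(d+1)/c_0$, and set

$$\eta=\min\{(4k)^{-1},\ \varepsilon^{1/2}\vee N^{-1/(2d)}\},\qquad h^2=\eta\,(\Delta\vee\Delta_\alpha).$$

Divide the remaining time into blocks $\mathcal B_0,\dots,\mathcal B_{k-1}$ of length $\eta T+O(1)$ and a final block $\mathcal B_k$. Each block consists of whole cycles and follows a gap of length between 2 and 4.

**Weights and their imbalance.** A *weight rule* with memory $\ell\le1$ is a process $U_t$ that vanishes when $A_t\ne a$ and is a function of $t\bmod2\Delta$ and the path of $S$ on $[t-\ell,t]$. Define

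$$\nu_U(f)=\frac1{2\Delta}\int_0^{2\Delta}\mathbb E_*\{U_tf(S_t)\}\,dt,\qquad \|U\|^2=\frac1{2\Delta}\int_0^{2\Delta}\mathbb E_*U_t^2\,dt .$$

A rule learned from data is held fixed in these expectations. By Lemma 1, we want $\nu_U$ to be close to $\mu$. On a block $\mathcal B$ we measure the discrepancy by

$$\mathcal I(f)=\widehat\mu(f)-\frac1{|\mathcal B|}\int_{\mathcal B}U_t\Big[f(S_t)\,dt-\nabla\widehat L^{-1}f(S_t)\cdot\{dS_t-\widehat b(S_t)\,dt\}\Big].$$

With $u=\widehat L^{-1}f$, the bracket equals $(\int u)\,dt-du(S_t)$. So $\mathcal I=0$ is the adjoint of the temporal difference equation.

Let $G=(b-\widehat b)\cdot\nabla\widehat L^{-1}$. Then $L\widehat L^{-1}=I-G$, and hence $\mu\{(I-G)f\}=\widehat\mu(f)$. It follows that

$$\mathcal I(f)=-(\nu_U-\mu)\{(I-G)f\}+\xi(f), \tag{2}$$

where the sampling error is

$$\xi(f)=\nu_U\{(I-G)f\}-\frac1{|\mathcal B|}\int_{\mathcal B}U_t\big\{(I-G)f(S_t)\,dt-\nabla\widehat L^{-1}f(S_t)\cdot dW_t\big\}.$$

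**Corrections.** Let $\Pi$ be the Fourier multiplier $\psi(hz)$, $z\in\mathbb Z^d$, and let $\Pi_x$ be its kernel centered at $x$. We build functions $w_0,\dots,w_k$ in turn. Below, $\mathcal I_j$ is the imbalance of the rule $U^{(j)}$ on $\mathcal B_j$.

*Case I: $\Delta<\Delta_\alpha$.* Take $\psi$ smooth, even, compactly supported and equal to 1 near the origin. Set

$$U^{(j)}_t=\mathbb I(A_t=a)\sum_{i=0}^jw_i(S_t),\qquad w_0=\frac{\widehat\mu}{\widehat\kappa},\qquad w_{j+1}(x)=\frac{\mathcal I_j(\Pi_x)}{\widehat\kappa(x)} .$$

*Case II: $\Delta\ge\Delta_\alpha$.* Take $\psi(z)=2\pi^2|z|^2/(e^{2\pi^2|z|^2}-1)$, with $\psi(0)=1$. In each interval $[t_0,t_0+\Delta)$ of treatment $a$, put $t_j=t_0+jh^2$ and $\Omega_j=\sum_{i=0}^jw_i(S_{t_i})$. Set

$$U^{(j)}_t=\frac{2\Omega_j}{\eta}\,\mathbb I(t_j\le t<t_{j+1})\quad(j<k),\qquad U^{(k)}_t=\frac{2\Omega_k}{1-k\eta}\,\mathbb I(t_k\le t<t_0+\Delta),$$

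$$w_0=\frac{\widehat\mu}{\widehat p_{t_0}},\qquad w_{j+1}(x)=\frac{\mathcal I_j(\Pi_x)}{\widehat p_{t_{j+1}}(x)} .$$

In Case II, the diffusion damps the imbalance at scales below $h$ between $t_j$ and $t_{j+1}$. The function $w_{j+1}$ cancels most of what survives.

**Estimator.** In both cases, let

$$\widehat\theta_a=\widetilde\theta+\frac1{|\mathcal B_k|}\int_{\mathcal B_k}U_t^{(k)}\{dY_t-\widetilde\theta\,dt+d\widehat V(S_t)\}.$$

The estimator $\widehat\tau$ is $\widehat\theta_1-\widehat\theta_0$, truncated to $[-3M,3M]$.

### 3.3 Asymptotic properties under different switching intervals

**Theorem 1 (Upper bound and limiting distribution).**

*(i) For every $N_0>0$ there is $C=C(d,\alpha,M,N_0)$ such that $\sup_{\mathcal P}\mathbb E(\widehat\tau-\tau)^2\le C/T$ whenever $N\ge N_0$.*

*(ii) If $N\to\infty$ and $\Delta\to0$, then $\sup_{\mathcal P}|T\,\mathbb E(\widehat\tau-\tau)^2-\sigma^2|\to0$. Moreover, $\sqrt T(\widehat\tau-\tau)/\widehat\sigma$ is asymptotically standard normal along any sequence of models in $\mathcal P$.*

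Part (ii) yields Wald tests and confidence intervals with uniform asymptotic validity. The variance cannot be improved.

**Theorem 2 (Efficiency).** *Let $\Delta\to0$. Let $P_0$ be a model whose Hölder norms are less than $M$, and let $\mathcal P_0\subset\mathcal P$ be any neighborhood of $P_0$ in the uniform norm. Every sequence of estimators satisfies*

$$\liminf_{T\to\infty}\ \sup_{\mathcal P_0}T\,\mathbb E(\widehat\tau-\tau)^2\ge\sigma^2(P_0).$$

The next result shows that the condition on $N$ in Theorem 1(i) is necessary.

**Theorem 3 (Cost of fast switching).** *There is $c=c(d,\alpha,M)>0$ such that*

$$\mathcal R(T,\Delta)\ge\frac cT\Big(1+\log_+\frac1N\Big).$$

*The same bound holds if the treatments on successive intervals are independent fair coin flips.*

**Corollary 1.** *As $T\to\infty$, $\mathcal R(T,\Delta)=O(1/T)$ if and only if $\alpha\ge d/4-1$ or $\liminf T^{2/(d-2)}\Delta>0$.*

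The corollary follows from Theorems 1 and 3, since $T\Delta_\alpha^{d/2-1}$ is at least 1 when $\alpha\ge d/4-1$ and tends to 0 otherwise.

We note three consequences. For $d\le4$ there is no limit on the switching frequency. For $d\ge5$ and rough dynamics there is a limit, but the critical interval is polynomially shorter than the mixing time. Also, $\sigma^2$ is bounded over $\mathcal P$, so comparing designs through their efficiency bounds cannot reveal this limit.

### 3.4 Time trends and the choice of interval

We now include the usual reason for switching quickly. Suppose that

$$dY_t=\{r_{A_t}(S_t)+m(t)\}\,dt+dZ_t,$$

where the unknown trend $m$ has $C^\gamma(\mathbb R)$ norm at most $M$, for a known $\gamma>0$. Let $\mathcal R_\gamma(T,\Delta)$ be the minimax risk for $\tau$ over $\mathcal P$ and all such trends, under the alternating design.

**Theorem 4 (Admissible intervals).** *As $T\to\infty$, $\mathcal R_\gamma(T,\Delta)=O(1/T)$ if and only if $\liminf N>0$ and $\limsup T\Delta^{2\gamma}<\infty$.*

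When $\alpha<d/4-1$, an admissible interval therefore exists if and only if $\gamma\ge(d-2)/4$. For example, take $d=10$ and $\alpha=1$. If $\gamma=2$, the only admissible order is $\Delta\asymp T^{-1/4}$. If $\gamma=1$, there is none.

## 4 Discussion

### 4.1 The rate below the threshold

Corollary 1 settles when the parametric rate is attainable. It does not give the exact risk when $N\to0$. We prove only the logarithmic lower bound there, and higher-order interactions between scales may increase the risk further. For bounded $N$, we have not determined the optimal constant.

### 4.2 Scope of the model

We assume a periodic state space, unit noise and a continuously recorded state. The constants depend on $d$, $\alpha$ and $M$ and may be large. The estimator is designed to establish the threshold, and we make no computational or finite-sample performance claims. Theorem 3 does not cover designs whose switching times depend on the state.

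## Appendix A Technical preliminaries

Constants $c,C$ do not depend on $T$, $\Delta$ or the model in $\mathcal P$. We write $H_u$ for the heat semigroup on $\mathbb S$ and for its kernel, and $P_u$ for the semigroup of treatment $a$. For an operator, $\|\cdot\|_\infty$ is its norm on $L^\infty$, and $\top$ denotes its transpose with respect to Lebesgue measure.

### A.1 Gaussian bounds

For a bounded measurable drift, possibly depending on time, the transition density satisfies, for $0<u\le1$,

$$C^{-1}H_{u/C}(x-y)\le p(t,x;t+u,y)\le CH_{Cu}(x-y),\qquad |\nabla_xp(t,x;t+u,y)|\le Cu^{-1/2}H_{Cu}(x-y).$$

Here $C$ depends only on $d$ and the bound on the drift. These are the periodized forms of the classical estimates (Aronson, 1967; Menozzi et al., 2021).

The lower bound is a Doeblin condition. It gives the existence and uniqueness of $p_t$, the bounds $c\le p_t\le C$, and

$$\Big|\frac{p(t,x;t+u,y)}{p_{t+u}(y)}-1\Big|\le Cu^{-d/2}e^{-cu}\qquad(u>0). \tag{3}$$

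The same statements hold for $\mu_a$ and $\bar\mu$ with their own transition densities.

Consequently $L^{-1}f$ equals $\int_0^\infty\{P_uf-\mu(f)\}\,du$ plus the constant that makes its integral $\mu(f)$. We have $\|\nabla P_u\|_\infty\le Cu^{-1/2}e^{-cu}$, and the kernel of $\nabla L^{-1}=\int_0^\infty\nabla P_u\,du$ is dominated by an integrable convolution kernel. Thus $\nabla L^{-1}$, $P_u$ and their transposes are uniformly bounded on $L^2$ and $L^\infty$.

### A.2 Hölder–Zygmund spaces

Let $\mathcal C^s=B^s_{\infty,\infty}(\mathbb S)$. We use the following standard facts (Bahouri et al., 2011, Chapter 2).

- We have $L^\infty\subset\mathcal C^0$ and $C^s\subset\mathcal C^s$. Functions in $\mathcal C^s$ are Lipschitz when $s>1$.
- For $s>0$, $\mathcal C^s$ is an algebra, and it contains the reciprocals of its members that are bounded away from zero.
- The inverse Laplacian gains two derivatives, and $\|\int_0^1\nabla H_uf_u\,du\|_{\mathcal C^{s+1}}\le C\sup_u\|f_u\|_{\mathcal C^s}$.
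- In Case I, $\|(I-\Pi)f\|_\infty\le Ch^s\|f\|_{\mathcal C^s}$ for $s>0$.

In both cases $\psi$ is an even Schwartz function. So $\Pi$ is symmetric, $\|\Pi_x\|_1\le C$ and $\|\Pi_x\|_\infty\le Ch^{-d}$. In particular, $\Pi$ is bounded on $L^2$, $L^\infty$ and every $\mathcal C^s$.

## Appendix B Technical proofs

### B.1 Proof of Theorem 1

We use three lemmas, which are proved in Sections B.5–B.7.

**Lemma 2.** *The following hold uniformly over true and pilot models in $\mathcal P$ and over $\Delta\le1$.*

*(i) The densities $p_t,\kappa_a,\mu_a,\bar\mu$ are bounded in $\mathcal C^{\alpha+1}$. Changing the drifts by at most $\delta$ in the uniform norm changes them by at most $C\delta^{1/(d+1)}$ in that norm.*

*(ii) $\sup_t\|p_t-\bar\mu\|_\infty\to0$ as $\Delta\to0$.*

*(iii) $G$ is bounded on $\mathcal C^\alpha$, and $G^\top$ is bounded on $\mathcal C^{\alpha+1}$.*

*(iv) $\sup_y\int|\nabla\widehat L^{-1}\Pi_x(y)|^2dx\le Ch^{2-d}$.*

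**Lemma 3.** *There is a pilot model in $\mathcal P$, computed from the first $T^{3/4}$ time units, whose drifts and rewards have uniform error at most $T^{-c_0}$ with probability $1-O(T^{-2})$. Its drifts depend on the states only.*

**Lemma 4.** *Let $\mathcal B$ be a block of whole cycles, and condition on the data up to two time units before it starts. Let the pilot, the rule $U$ and the function $f$ be determined by those data.*

*(i) If $f(t,x)$ takes values in a Hilbert space and $|f|\le1$, then*

$$\mathbb E\Big|\frac1{|\mathcal B|}\int_{\mathcal B}\big[U_tf(t,S_t)-\mathbb E_*\{U_tf(t,S_t)\}\big]dt\Big|^2\le\frac{C\|U\|^2}{|\mathcal B|}.$$

*The same bound holds for the block average of $U_tf(t,S_t)$ against $dZ_t$ or a coordinate of $dW_t$.*

*(ii) If $U$ has memory at most $kh^2$, then $\mathbb E\int\xi(\Pi_x)^2dx\le C\|U\|^2h^{2-d}/|\mathcal B|$.*

Because $\widehat\tau$ is truncated, we may assume that $T$ is large, and the failure event of Lemma 3 adds only $O(T^{-2})$ to the risk. We therefore condition on a pilot outside that event. Then every pilot density is within $C\varepsilon$ of the truth, and $G$ and $G^\top$ have norm at most $C\varepsilon$ on $L^2$ and $L^\infty$.

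The proof has three parts. Part 1 bounds the corrections $w_j$. Part 2 bounds the remaining imbalance. Part 3 concludes.

**Part 1.** Let $x_j=\sum_{i=1}^j\|w_i\|_2^2$ and

$$\chi=\frac{h^{2-d}}{\eta^2T}=\frac{\eta^{-1-d/2}}{N}.$$

Either $\eta=(4k)^{-1}$, or $N^{-1/(2d)}\le\eta<1$. Hence $\chi\le CN^{-1}+N^{-1/2}$.

Define signed densities $e_j$ as follows.

- In Case I, let $e_j=\nu_{U^{(j)}}-\mu=\kappa\sum_{i\le j}w_i-\mu$.
- In Case II, let $e_j(f)=\mathbb E_*\{\Omega_jf(S_{t_j})\}-\mu(f)$. The treatment is constant on the interval, so $e_j=\sum_{i\le j}P_{t_j-t_i}^\top(w_ip_{t_i})-\mu$.

In Case II, writing $\bar P_u=u^{-1}\int_0^uP_s\,ds$, we also have

$$(\nu_{U^{(j)}}-\mu)(f)=e_j(\bar P_{h^2}f)\quad(j<k),\qquad(\nu_{U^{(k)}}-\mu)(f)=e_k(\bar P_{\Delta-kh^2}f). \tag{4}$$

In both cases $\|e_0\|_\infty\le C\varepsilon$ and $\|w_0\|_\infty\le C$. Since $P_u^\top\mu=\mu$, it follows that

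$$\|\nu_{U^{(j)}}-\mu\|_2^2\le C(\varepsilon^2+x_j),\qquad\|U^{(j)}\|^2\le C(1+x_j)/\eta,\qquad\|U^{(k)}\|^2\le C(1+x_k).$$

By (2) and Lemma 4(ii),

$$\mathbb E\|w_{j+1}\|_2^2\le C(\varepsilon^2+\mathbb Ex_j)+C\chi(1+\mathbb Ex_j).$$

Since $k$ is fixed and $\chi$ is bounded for $N\ge N_0$, induction gives

$$\mathbb Ex_k\le C(\varepsilon^2+\chi). \tag{5}$$

**Part 2.** Write $U=U^{(k)}$. We show that, for any $f$ determined by the true and pilot models,

$$\Big[\mathbb E\{(\nu_U-\mu)(f)\}^2\Big]^{1/2}\le\frac{C\|f\|_\infty}{\eta\sqrt T}+C\|f\|_{\mathcal C^\alpha}\Big(\frac{\eta^{\alpha+1/2}}{\sqrt T}+\frac1T\Big). \tag{6}$$

Let $D_j$ be multiplication by $\kappa/\widehat\kappa$ in Case I and by $p_{t_{j+1}}/\widehat p_{t_{j+1}}$ in Case II. Then $\|D_j-I\|_\infty\le C\varepsilon$. Adding $w_{j+1}$ to the weight adds

$$\int\mathcal I_j(\Pi_x)\,D_jf(x)\,dx=\mathcal I_j(\Pi D_jf)$$

to the weighted mean of $f$. By (2) and (4),

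$$e_{j+1}(f)=e_j(\Gamma_jf)+\xi_j(\Pi D_jf),\qquad
\Gamma_j=\begin{cases}I-(I-G)\Pi D_j&\text{in Case I},\\ P_{h^2}-\bar P_{h^2}(I-G)\Pi D_j&\text{in Case II}.\end{cases}$$

Iterating,

$$e_k(f)=e_0(\Gamma_0\cdots\Gamma_{k-1}f)+\sum_{j<k}\xi_j(\Pi D_j\Gamma_{j+1}\cdots\Gamma_{k-1}f). \tag{7}$$

The arguments of the $\xi_j$ depend on the data only through the pilot, and they are bounded by $C\|f\|_\infty$. By Lemma 4(i) and Part 1, the sum has second moment at most $C\|f\|_\infty^2/(\eta^2T)$. It remains to bound the first term of (7).

*Case I.* Here $D_j=D$ and $\Gamma_j=\Gamma$ do not depend on $j$. We have $\Gamma=(I-\Pi)+Q$, where $Q=\Pi(I-D)+G\Pi D$. Both $Q$ and $Q^\top$ have norm at most $C\varepsilon$ on $L^\infty$. By Lemma 2(i) and (iii), $Q$ is bounded on $\mathcal C^\alpha$, while $Q^\top$ and $e_0$ are bounded on and in $\mathcal C^{\alpha+1}$, respectively. With $n=k/2$,

$$\Gamma^n=Q^n+\sum_{i<n}\Gamma^{n-1-i}(I-\Pi)Q^i,$$

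and the same identity holds with $\Gamma^\top,Q^\top$ in place of $\Gamma,Q$. Hence

$$\|\Gamma^nf\|_\infty\le C(\varepsilon^n+h^\alpha)\|f\|_{\mathcal C^\alpha},\qquad\|(\Gamma^\top)^ne_0\|_\infty\le C(\varepsilon^n+h^{\alpha+1}).$$

The first term of (7) is at most the product of these bounds. Since $\varepsilon^n\le T^{-2}$ and $h^{2\alpha+1}=\eta^{\alpha+1/2}T^{-1/2}$, we obtain (6).

*Case II.* Let $\bar H=h^{-2}\int_0^{h^2}H_u\,du$. At frequency $z$, with $y=2\pi^2h^2|z|^2$, the multipliers of $\bar H$ and $\Pi$ are $(1-e^{-y})/y$ and $y/(e^y-1)$. Their product is $e^{-y}$, so

$$\bar H\,\Pi=H_{h^2}.$$

Girsanov's theorem and Pinsker's inequality give $\|P_u-H_u\|_\infty\le C\sqrt u$. Therefore $\|\Gamma_j\|_\infty\le C(\varepsilon+h)$.

If $\Delta\le T^{-1/d}$, then $h\le T^{-1/(2d)}\le\varepsilon^{1/4}$. Otherwise $N\ge T^{1/2}$, so $\eta\le\varepsilon^{1/2}$ and again $h\le\varepsilon^{1/4}$. The first term of (7) is thus at most $C\varepsilon^{k/4}\|f\|_\infty\le C\|f\|_\infty/T$. Applying (7) to $\bar P_{\Delta-kh^2}f$ and using (4) proves (6).

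**Part 3.** Let $g=r-\widetilde\theta+\mathcal L\widehat V=r-\widehat r+G\widehat r$. Then $\|g\|_\infty\le C\varepsilon$ and $\|g\|_{\mathcal C^\alpha}\le C$. By Lemma 1,

$$\widehat\theta_a-\theta_a=(\nu_U-\mu)(g)+\Big\{\frac1{|\mathcal B_k|}\int_{\mathcal B_k}U_tg(S_t)\,dt-\nu_U(g)\Big\}+\frac1{|\mathcal B_k|}\int_{\mathcal B_k}U_t(dZ_t+\nabla\widehat V\cdot dW_t).$$

For large $T$ we have $\eta\ge\varepsilon^{1/2}$ and $|\mathcal B_k|\ge T/2$. By (6), (5) and Lemma 4(i), the second moments of the three terms are at most

$$C(\varepsilon+\eta^{2\alpha+1})/T,\qquad C\varepsilon^2/T,\qquad C/T.$$

This proves (i).

Now let $N\to\infty$ and $\Delta\to0$. Then $\eta\to0$, $\chi\to0$ and $|\mathcal B_k|/T\to1$, so the first two terms are $o(T^{-1/2})$ in $L^2$. Put

$$U^*_{a,t}=2\,\mathbb I(A_t=a)\,\mu_a(S_t)/\bar\mu(S_t).$$

By (5) and Lemma 2(ii), $\mathbb E\|U-U_a^*\|^2\to0$. In Case II this also uses that $\mu_a/\bar\mu$ is Lipschitz, that $\mathbb E_*|S_t-S_{t_0}|^2\le C\Delta$, and that $k\eta\to0$. Moreover $L(V-\widehat V)=g$, so $\|\nabla\widehat V-\nabla V\|_\infty\le C\varepsilon$.

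By Lemma 4(i), $\sqrt T(\widehat\theta_1-\widehat\theta_0-\tau)$ differs by $o(1)$ in $L^2$ from

$$\mathcal M=\frac{\sqrt T}{|\mathcal B_k|}\sum_{a=0}^1(2a-1)\int_{\mathcal B_k}U^*_{a,t}\{dZ_t+\nabla V_a(S_t)\cdot dW_t\}.$$

The two integrands have disjoint supports in time. The quadratic variation of $\mathcal M$ is bounded, and its difference from $\sigma^2$ tends to zero in $L^2$ by Lemmas 4(i) and 2(ii). In particular $\mathcal M$ has bounded fourth moment, so neither the truncation nor the pilot's failure event affects the approximation.

All these bounds are uniform over $\mathcal P$. Also $\sigma^2\ge4$ by the Cauchy–Schwarz inequality, and $\widehat\sigma-\sigma\to0$ in probability by Lemma 2(i) and the bound on $\nabla\widehat V-\nabla V$. The martingale central limit theorem gives (ii). ∎

### B.2 Proof of Theorem 2

Take smooth functions $\phi_a:\mathbb S\to\mathbb R^d$ and $\varphi_a:\mathbb S\to\mathbb R$. Perturb $P_0$ to

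$$b_a+\vartheta\phi_a/\sqrt T,\qquad r_a+\vartheta\varphi_a/\sqrt T,\qquad|\vartheta|\le K.$$

These models lie in $\mathcal P_0$ for large $T$. By Girsanov's theorem and Lemma 2, the Fisher information for $\vartheta$ converges uniformly to

$$\mathcal J=\frac12\sum_a\int(|\phi_a|^2+\varphi_a^2)\,\bar\mu.$$

Apply Lemma 1 in the perturbed model, with the value function of $P_0$. Together with Lemma 2(i), this gives $\sqrt T(\tau_\vartheta-\tau_0)=\vartheta\{\dot\tau+o(1)\}$ uniformly, where

$$\dot\tau=\sum_a(2a-1)\,\mu_a(\varphi_a+\phi_a\cdot\nabla V_a).$$

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\vartheta$ below by the reciprocal of the sum of the average Fisher information and the prior's information. The squared-cosine prior on $[-K,K]$ has information $\pi^2/K^2$. So the limit inferior in the theorem is at least $\dot\tau^2/(\mathcal J+\pi^2/K^2)$.

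Let $K\to\infty$, and let $(\varphi_a,\phi_a)$ approach $2(2a-1)(\mu_a/\bar\mu)(1,\nabla V_a)$ uniformly. Then $\dot\tau$ and $\mathcal J$ both tend to $\sigma^2(P_0)$. ∎

### B.3 Proof of Theorem 3

We use the following two-point argument. Suppose that $\tau=0$ under a model $P_0$, that $\tau\ge\tau_1>0$ on the support of a prior, and that the mixture likelihood ratio $\bar\Lambda$ satisfies $\mathbb E_0\bar\Lambda^2\le K$. The event $\{\widehat\tau\ge\tau_1/2\}$ either has mixture probability at most $1/2$, or has $P_0$-probability at least $1/(4K)$ by the Cauchy–Schwarz inequality. In both cases,

$$\text{the maximal risk is at least }\tau_1^2/(16K). \tag{8}$$

Let $P_0$ have zero drifts and rewards. Comparing it with $r_1\equiv cT^{-1/2}$ gives $\mathcal R\ge c/T$. Let $\mathcal H$ be the set of dyadic numbers $h$ with

$$(\Delta\vee\Delta_\alpha)^{1/2}\le h\le T^{-1/(d-2)},$$

and let $J=|\mathcal H|$. By (1), $J\ge\log_2(1/N)/(d-2)-1$. It suffices to prove $\mathcal R\ge cJ/T$ when $J\ge1$.

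The design enters only through the next lemma, which is proved in Section B.8. Write $\bar F=\int F$, and define the Hilbert seminorm

$$\|F\|_{-1}=\sup\Big\{\int Fu:\ \int u=0,\ \|\nabla u\|_2\le1\Big\}.$$

**Lemma 5.** *There are $\rho_0,C>0$, depending only on $d$, with the following property. Let $\beta$ and $F$ be $C^2$ with $\|\beta\|_\infty+\|F\|_\infty\le\rho\le\rho_0$. Let $dS_t=(2A_t-1)\beta(S_t)\,dt+dW_t$, with $S_0$ uniform. Under either design in Theorem 3,*

$$\mathbb E\exp\Big\{\int_0^TF(S_t)\,dt\Big\}\le C\exp\big\{T\bar F+CT\|F\|_{-1}^2+CT\Delta\rho^4\big\}.$$

**Part 1: the prior.** Take a compactly supported orthonormal tensor wavelet $\Psi\in C^{\lceil\alpha\rceil+2}(\mathbb R^d)$. For $\lambda=(h,z)$ with $h\in\mathcal H$ and $z\in\{1,\dots,1/h\}^d$, let $\Psi_\lambda$ be the periodization of $\Psi(x/h-z)$. These functions are orthogonal, have mean zero and satisfy $\int\Psi_\lambda^2=h^d$. At each scale, every point lies in boundedly many of their supports.

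Let $\zeta_\lambda$ be independent random signs and let $\delta>0$ be a small constant. Define

$$\rho_h^2=\frac{\delta}{h\sqrt{TJ}},\qquad g_\zeta=\sum_\lambda\zeta_\lambda\rho_h\Psi_\lambda,\qquad\Phi_\zeta=\sum_\lambda\zeta_\lambda\rho_hh\,\Psi_\lambda .$$

As in Example 1, set $b_1=-b_0=\nabla\Phi_\zeta$ and $r_0=r_1=g_\zeta$. Since $\min\mathcal H\ge T^{-1/(4\alpha+2)}$, their $C^\alpha$ norms are at most $C\sum_h\rho_hh^{-\alpha}\le C\sqrt\delta$. So the model lies in $\mathcal P$ for small $\delta$.

By orthogonality, $\int g_\zeta\Phi_\zeta=\sum_h\rho_h^2h=\delta\sqrt{J/T}$. Also $\|\Phi_\zeta\|_\infty^2\le C\delta/\sqrt{TJ}$. Expanding $\mu_1\propto e^{2\Phi_\zeta}$ and $\mu_0\propto e^{-2\Phi_\zeta}$ gives, for small $\delta$ and every $\zeta$,

$$\tau=4\int g_\zeta\Phi_\zeta+O(\|g_\zeta\|_\infty\|\Phi_\zeta\|_\infty^2)\ge3\delta\sqrt{J/T}. \tag{9}$$

**Part 2: two draws from the prior.** Let $\Lambda_\zeta$ be the likelihood ratio with respect to $P_0$. Since $(2A_t-1)^2=1$, Girsanov's formula gives

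$$\mathbb E_0(\Lambda_\zeta\Lambda_{\zeta'})=\mathbb E\exp\Big\{\int_0^TF(S_t)\,dt\Big\},\qquad F=\nabla\Phi_\zeta\cdot\nabla\Phi_{\zeta'}+g_\zeta g_{\zeta'}.$$

On the right, $S$ is the diffusion of Lemma 5 with $\beta=\nabla\Phi_\zeta+\nabla\Phi_{\zeta'}$. For small $\delta$ the lemma applies with $\rho=C\max_h\rho_h$. Because $\min\mathcal H\ge\sqrt\Delta$, we have $T\Delta\rho^4\le C$. Thus

$$\mathbb E_0(\Lambda_\zeta\Lambda_{\zeta'})\le C\exp(T\bar F+CT\|F\|_{-1}^2). \tag{10}$$

Write $F=\sum_{\lambda,\lambda'}\zeta_\lambda\zeta'_{\lambda'}F_{\lambda\lambda'}$. For two scales $h\le h'$, at most $Ch^{-d}$ of the terms $F_{\lambda\lambda'}$ are nonzero. Each is bounded by $C\rho_h\rho_{h'}$ and is supported on a set of volume at most $Ch^d$. By the Sobolev inequality $\|\cdot\|_{-1}\le C\|\cdot\|_{2d/(d+2)}$,

$$\|F_{\lambda\lambda'}\|_{-1}^2\le C\rho_h^2\rho_{h'}^2h^{d+2}.$$

Since $Th^{d-2}\le1$, the same bound holds for $T\bar F_{\lambda\lambda'}^2\le CT\rho_h^2\rho_{h'}^2h^{2d}$. Therefore

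$$\sum_{\lambda,\lambda'}\big(T\|F_{\lambda\lambda'}\|_{-1}^2+T^2\bar F_{\lambda\lambda'}^2\big)\le CT\sum_{h\le h'}\rho_h^2\rho_{h'}^2h^2=\frac{C\delta^2}J\sum_{h\le h'}\frac h{h'}\le C\delta^2. \tag{11}$$

**Part 3: the second moment.** Put $F_{\lambda'}=\sum_\lambda\zeta_\lambda F_{\lambda\lambda'}$ and

$$q(\zeta)=\sum_{\lambda'}\big(T\|F_{\lambda'}\|_{-1}^2+T^2\bar F_{\lambda'}^2\big).$$

The mean of $q$ is the left side of (11). By Markov's inequality, a set $\mathcal G=\{q\le C\delta^2\}$ has probability at least $1/2$.

Fix $\zeta\in\mathcal G$ and average over unconditioned signs $\zeta'$. Hoeffding's lemma gives $\mathbb Ee^{2T\bar F}\le e^{2q(\zeta)}$. For vectors $v_i$ in a Hilbert space, comparison with Gaussian coefficients gives

$$\mathbb E\exp\Big\|\sum_i\zeta_i'v_i\Big\|^2\le\Big(1-2\sum_i\|v_i\|^2\Big)^{-1/2}\quad\text{when }\sum_i\|v_i\|^2<\frac12 .$$

Hence $\mathbb E\exp(2CT\|F\|_{-1}^2)\le2$ for small $\delta$. By the Cauchy–Schwarz inequality, the average of (10) over $\zeta'$ is bounded by a constant.

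Finally, condition the prior on $\mathcal G$. This multiplies the density of the pair $(\zeta,\zeta')$ by at most 4, so $\mathbb E_0\bar\Lambda^2\le C$. Now (8) and (9) give $\mathcal R\ge cJ/T$. ∎

### B.4 Proof of Theorem 4

**Part 1: necessity.** Since $\mathcal R_\gamma\ge\mathcal R$, Theorem 3 forces $\liminf N>0$.

Next take zero drifts, and let $\ell=(\Delta/T)^{1/(2\gamma+1)}$ and $\delta=c\ell^\gamma$. Let $A^\ell$ be the convolution of the periodic function $A$ with a smooth probability kernel rescaled to $[-\ell,\ell]$. Compare the zero model with $r_0=0$, $r_1=\delta$ and $m=-\delta A^\ell$. This model is admissible for small $c$.

Its outcome drift $\delta(A-A^\ell)$ is bounded by $\delta$ and vanishes farther than $\ell$ from a switch. The likelihood ratio therefore has second moment at most $\exp(C\delta^2\ell T/\Delta)\le C$. By (8),

$$T\mathcal R_\gamma\ge cT\ell^{2\gamma}=c\,(T\Delta^{2\gamma})^{1/(2\gamma+1)}.$$

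**Part 2: sufficiency.** Use the estimator of Section 3.2 with $\widehat r=0$, with $k\ge4\gamma$ as well, and with $\eta=(4k)^{-1}$. Before truncation it equals

$$\frac1{|\mathcal B_k|}\int_{\mathcal B_k}(U_{1,t}-U_{0,t})\,dY_t,$$

where the final weights $U_0,U_1$ depend on the states only.

The bounds (5) and (6) still hold. Indeed $\chi\le C/N$, and in Case II we have $h\le\sqrt\Delta\le CT^{-1/(4\gamma)}$, so $(\varepsilon+h)^k\le C/T$. The decomposition in Part 3 of Section B.1, with $g=r_a$, shows that the error apart from the trend has second moment $O(1/T)$.

The trend contributes the block average of $(U_{1,t}-U_{0,t})m(t)$. By Lemma 4(i), we may replace $U_{1,t}-U_{0,t}$ by the periodic function $u(t)=\mathbb E_*(U_{1,t}-U_{0,t})$ at a cost of $O(1/T)$. The cycle average of $u$ is

$$\bar u=(\nu_{U_1}-\mu_1)(1)-(\nu_{U_0}-\mu_0)(1),$$

and $\mathbb E\bar u^2=O(1/T)$ by (6).

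Let $K=\|U_0\|+\|U_1\|$. The function $u-\bar u$ has mean zero and average absolute value at most $2K$. Its $j$th periodic mean-zero antiderivative is bounded by $CK\Delta^j$ for $j\ge1$. Integrate by parts $\lceil\gamma\rceil-1$ times, and then use the Hölder continuity of the last derivative of $m$ on each cycle. This gives

$$\Big|\frac1{|\mathcal B_k|}\int_{\mathcal B_k}(u-\bar u)\,m\,dt\Big|\le CK(\Delta^\gamma+T^{-1}).$$

Since $\mathbb EK^2\le C$ and $\Delta^{2\gamma}=O(1/T)$, the result follows. ∎

### B.5 Proof of Lemma 2

(i) Duhamel's formula reads

$$p_t=H_1p_{t-1}-\int_0^1H_u\nabla\cdot(b_{A_{t-u}}p_{t-u})\,du.$$

Start from $p_t\in L^\infty$. By Section A.2, each use of this formula gains one derivative over $b_ap_t$, so finitely many uses give a bound in $\mathcal C^{\alpha+1}$. The same argument applies to $\mu_a$ and $\bar\mu$, and $\kappa_a$ is an average of the $p_t$.

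Suppose the drifts of two models differ by at most $\delta$. Consider a whole number of cycles with total length in $[1,3]$. By Girsanov's theorem and Pinsker's inequality, the transition kernels over this period differ by at most $C\delta$ in total variation. By the Doeblin condition, so do their invariant laws. Finally, $\|f\|_\infty\le C\|f\|_1^{1/(d+1)}$ for functions with bounded Lipschitz norm.

(ii) Duhamel's formula and (i) give $\|p_{t+u}-p_t\|_\infty\le C\sqrt u$. Take any sequence of models with $\Delta\to0$. By the Arzelà–Ascoli theorem, $b_0,b_1,p_0$ and $\bar\mu$ converge uniformly along a subsequence. Periodicity gives

$$\frac1{2\Delta}\int_0^{2\Delta}p_t(\mathcal L_{A_t}f)\,dt=0\quad\text{for all }f\in C^2.$$

So the limits of $p_0$ and $\bar\mu$ are both invariant for the limiting averaged drift. They coincide by uniqueness.

(iii) The function $u=\widehat L^{-1}f$ has $\|u\|_\infty+\|\nabla u\|_\infty\le C\|f\|_\infty$ and solves $\frac12\nabla^2u=\int u-f-\widehat b\cdot\nabla u$. Repeatedly inverting the Laplacian gives $\|u\|_{\mathcal C^{\alpha+2}}\le C\|f\|_{\mathcal C^\alpha}$, which bounds $G$.

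The function $v=G^\top e$ satisfies $\|v\|_\infty\le C\|e\|_\infty$ and $\int v\,\widehat Lu=\int e\,(b-\widehat b)\cdot\nabla u$ for smooth $u$. Hence $\int v=0$ and

$$\tfrac12\nabla^2v=\nabla\cdot\{\widehat bv+(b-\widehat b)e\}.$$

The same iteration gives $\|v\|_{\mathcal C^{\alpha+1}}\le C\|e\|_{\mathcal C^\alpha}$.

(iv) The bounds on the kernels give $\|\widehat P_{u/2}\Pi f\|_\infty\le C\min\{h^{-d/2},1\vee u^{-d/4}\}\|f\|_2$. Since $d\ge3$,

$$\|\nabla\widehat L^{-1}\Pi f\|_\infty\le C\|f\|_2\int_0^\infty u^{-1/2}e^{-cu}\min\{h^{-d/2},1\vee u^{-d/4}\}\,du\le Ch^{1-d/2}\|f\|_2 .$$

The claim follows by duality. ∎

### B.6 Proof of Lemma 3

Partition $\mathbb S$ into equal cubes with volume of order $T^{-1/8}$. For a cube $\mathcal Q$, let $O$ be the time during the pilot period with $S_t\in\mathcal Q$ and $A_t=a$. On $\mathcal Q$, estimate $b_a$ by $O^{-1}\int\mathbb I(S_t\in\mathcal Q,A_t=a)\,dS_t$, with $0/0=0$. Estimate $r_a$ in the same way from $dY_t$.

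By Section A.1, each period of length 4 adds at least $cT^{-1/8}$ to $O$ in conditional expectation. Azuma's inequality gives $O\ge cT^{5/8}$. The exponential martingale inequality bounds the Brownian parts of the integrals by $T^{3/8}\log T$. These events hold for all cubes with probability $1-O(T^{-2})$. On them, the uniform error is

$$O\big(T^{-(\alpha\wedge1)/(8d)}+T^{-1/4}\log T\big)=o(T^{-c_0}).$$

Replace each histogram by a closest member of a fixed finite $T^{-1}$-net of the Hölder ball in the uniform norm. This at most doubles the error and adds $T^{-1}$. ∎

### B.7 Proof of Lemma 4

Given the conditioning data, the state one time unit before the block has density at most $C$ times the steady-state density. It therefore suffices to bound the second moments under $\mathbb E_*$. The claim for stochastic integrals is then the Itô isometry.

Let $\ell$ be the memory of $U$, and put $n_t=\mathbb E_*U_t^2$. For $s<t-\ell$, consider the joint law of the path up to time $s$ and the path from time $t-\ell$ on. By the Markov property, its density with respect to the product of the marginals is

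$$p(s,S_s;t-\ell,S_{t-\ell})/p_{t-\ell}(S_{t-\ell}),$$

whose distance from 1 is bounded by (3).

(i) Use the Cauchy–Schwarz inequality when $t-s\le2$, and the density bound otherwise. The covariance of the integrands at times $s<t$ is then at most $C(n_s+n_t)e^{-c(t-s)}$. Integrating over $\mathcal B^2$ gives the claim, since $\int_{\mathcal B}n_t\,dt=|\mathcal B|\,\|U\|^2$.

(ii) The terms of $\xi(\Pi_x)$ that involve $\nabla\widehat L^{-1}\Pi_x$ are bounded by part (i), in the Hilbert space $L^2(dx)$, together with Lemma 2(iv). The remaining term is the centered average of $U_t\Pi_x(S_t)$. Let

$$c(s,t)=\int\mathrm{Cov}_*\{U_s\Pi_x(S_s),U_t\Pi_x(S_t)\}\,dx.$$

The Cauchy–Schwarz inequality gives $|c(s,t)|\le Ch^{-d}(n_s+n_t)$.

The kernel $K(y,y')=\int\Pi_x(y)\Pi_x(y')\,dx$ has bounded $L^1$ norm in each argument. Since $p_t\le C$, the expectation of $|U_sU_tK(S_s,S_t)|$ under the product law is at most $C(n_s+n_t)$. For $t-s\ge2kh^2$, the density bound therefore gives $|c(s,t)|\le C(t-s)^{-d/2}(n_s+n_t)$. The claim follows from

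$$\int_0^\infty\min(h^{-d},u^{-d/2})\,du\le Ch^{2-d}.\qquad∎$$

### B.8 Proof of Lemma 5

Condition on the treatments and reverse time, writing $\varsigma_t=2A_{T-t}-1$. By the Feynman–Kac formula, the conditional expectation equals $n(T)$, where $n(t)=\int v(t,x)\,dx$ and

$$\partial_tv=\tfrac12\nabla^2v+\varsigma_t\,\beta\cdot\nabla v+Fv,\qquad v(0,\cdot)=1.$$

Let $w=v/n-1$, which has mean zero, and let $\phi=\|F\|_{-1}\le C\rho$. Then

$$\lambda(t):=(\log n)'(t)=\bar F+\int Fw+\varsigma_t\int\beta\cdot\nabla w. \tag{12}$$

Since $1+w$ is a probability density, $|\lambda|\le\rho(1+\|\nabla w\|_2)$. Duhamel's formula gives $w=w^{(1)}+w^{(2)}$, where

$$w^{(1)}(t)=\int_0^tH_u(F-\bar F)\,du,\qquad w^{(2)}(t)=\int_0^tH_{t-u}(R_u-\bar R_u)\,du,$$

and $R=\varsigma\,\beta\cdot\nabla w+(F-\lambda)w$.

**Part 1: the size of $w$.** Fourier expansion gives $\|\nabla w^{(1)}\|_2\le2\phi$ and $\|\nabla H_u\|_{L^2\to L^2}\le Cu^{-1/2}e^{-u}$. As long as $\|\nabla w\|_2\le1$, the Poincaré inequality gives $\|R\|_2\le C\rho\|\nabla w\|_2$. Hence

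$$\sup_{u\le t}\|\nabla w(u)\|_2\le2\phi+C\rho\sup_{u\le t}\|\nabla w(u)\|_2.$$

For small $\rho_0$, continuity in $t$ yields $\|\nabla w(t)\|_2\le4\phi$ and $\|R_t\|_2\le C\rho\phi$ for all $t$. In particular $|\int Fw|\le4\phi^2$.

**Part 2: cancellation within cycles.** On $L^2$, we have $\|\nabla(H_{u+s}-H_u)\|\le C\min(u^{-1/2},su^{-3/2})$. Therefore

$$\|\nabla w^{(2)}(t+s)-\nabla w^{(2)}(t)\|_2\le C\sqrt s\,\rho\phi.$$

The total variation of $t\mapsto\nabla w^{(1)}(t)$ in $L^2$ is at most $\int_0^\infty\|\nabla H_uF\|_2\,du\le C\rho$.

In the last term of (12), replace $\nabla w(t)$ by its value at the start $2i\Delta$ of the cycle containing $t$. Integrating over $[0,T]$ gives

$$\log n(T)\le T\bar F+4T\phi^2+CT\sqrt\Delta\,\rho^2\phi+C+\sum_iX_i,$$

where

$$X_i=\Big(\int_{2i\Delta}^{2(i+1)\Delta}\varsigma_t\,dt\Big)\int\beta\cdot\nabla w(2i\Delta).$$

Under the alternating design, every $X_i$ is zero. Under coin flips, $w(2i\Delta)$ is independent of the signs in cycle $i$. The $X_i$ are then martingale differences bounded by $8\Delta\rho\phi$, and Hoeffding's lemma gives $\mathbb E\exp\sum_iX_i\le\exp(CT\phi^2)$.

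Finally, $2\sqrt\Delta\,\rho^2\phi\le\Delta\rho^4+\phi^2$, which proves the lemma. ∎
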